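\documentclass[11pt,fleqn]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\renewcommand{\theclaim}{\Alph{claim}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\overline{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\textbf{Prescribing the Stable Coalitions of a\\ Social Purpose Game under Leadership}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask what restrictions a strict social purpose game places on the formation of a coalition that acts as a Stackelberg leader and makes no transfers. Fix $n\ge3$ players, any smooth, increasing and concave social benefit function that is not affine, and any distinct benefit weights that are sufficiently close to one another. We construct a single strictly convex cost function, shared by all players, under which the gains from membership of all coalitions of three or more players equal arbitrarily prescribed numbers, up to one common positive factor.

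For $n\ge4$ it follows that every family of coalitions with at least two members, including the empty family, is exactly the family of internally and externally stable coalitions of such a game. Furthermore, deciding whether a stable coalition exists requires $\Omega(2^n)$ evaluations of the cost function. The gains can no longer be prescribed freely if the benefit function is affine, if the coalition moves simultaneously with the other players, or if two weights coincide.
\end{abstract}

\begin{description}
\item[Keywords:] Social purpose games; Leadership equilibrium; Coalition stability; Participation games; Query complexity.
\item[JEL classification:] C72, D71, H41
\end{description}

\section{Introduction: The scope of stable partial cooperation}

In this paper we examine how much can be predicted about collaboration in the \emph{social purpose games} of \citet{GMM}. We work with games in which player $i$ selects a contribution $x_i$ and receives
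\[
\pi_i(x)=\alpha_i\,H\Big(\sum_{j\in N}x_j\Big)-g(x_i),
\]
where the social benefit $H$ is concave and the cost $g$ is strictly convex. Players differ only in their weights $\alpha_i$. These are strict social purpose games, and they have a weighted potential, a unique Nash equilibrium and a unique social optimum.

Gilles, Mallozzi and Messalli let a coalition of cooperators move first, and they argue that strict games admit a coalition that is \emph{stable}: no member wishes to leave it and no outsider wishes to enter. Their formal analysis uses two simplifications, both motivated by the ranking of the weights. Only the coalitions of the $k$ highest ranked players are considered, and only the two players adjacent to the cut-off are tested. One would like to improve this to an existence theorem in which all players are tested, or at least to a description of the coalitions that can be stable. We show that no such improvement is available on the class of strict games, even for a common cost function and almost equal weights.

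\paragraph{Participation gains under leadership}

Let $D_i(S)$ be what player $i$ gains by remaining in the coalition $S$ rather than leaving it. These numbers determine which coalitions are stable. Fix $n\ge3$, any smooth, increasing and concave $H$ that is not affine, and any distinct weights that are close enough to one another. Our main result, Theorem \ref{thm:main}, states that the choice of $g$ alone can make the gains $D_i(S)$, for all $i\in S$ with $|S|\ge3$, equal to a positive multiple of any given list of numbers. Every coalition has a unique leadership equilibrium in the resulting game. For $n\ge4$ the construction has the following consequences.
\begin{itemize}
\item Every family of coalitions with at least two members is the family of stable coalitions for some $g$ (Corollary \ref{cor:family}). The family can be empty while the grand coalition passes the test of the marginal player.
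\item Every game with $n-2$ players and two actions per player is reproduced, with its mixed equilibria, by the decisions whether to cooperate (Corollary \ref{cor:games}).
\item A deterministic algorithm needs at least $2^n-n-3$ evaluations of $g$ to decide whether a stable coalition exists (Theorem \ref{thm:query}). There are only $2^n-n-1$ candidate coalitions.
\end{itemize}

Leadership, curvature and distinct weights are each needed for the main result. Under simultaneous moves, or with affine $H$, the gains within any coalition are ordered like the weights (Proposition \ref{prop:ranked}). Members with equal weights have equal gains. The gains in two-player coalitions cannot be prescribed freely either (Remark \ref{rem:limits}).

The cost functions that we construct are smooth, but they belong to no standard parametric family. The scale of the gains is at least a fixed fraction of the welfare gap between the social optimum and the Nash equilibrium. This fraction does not shrink as the weights approach one another. It does depend on $n$, $H$ and the strategy set, and we do not claim that it is large.

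\paragraph{Relationship to the literature}

Internal and external stability are due to \citet{DJGW}, who prove existence for a price-leading cartel of identical firms. \citet{Barrett} and \citet{DS} apply the notion to environmental agreements that act as leaders. The two equilibrium concepts for partial cooperation used below are studied in general games by \citet{CGL}.

The closest earlier result is that of \citet{KS}. For identical players they show that suitably shaped costs support stable coalitions of arbitrary size. We take from them the idea of treating the cost function as the object to be designed, and the benchmark of Section 2 is in their spirit. With identical players there is one participation gain for each coalition size. Here a single function of one variable has to control about $n2^{n-1}$ gains independently.

Stability among heterogeneous players is studied by \citet{CGHT}, \citet{PZ} and \citet{FM}, among others. \citet{GPRZ} model entry and exit as a Markov process and observe that its rules allow absorbing cycles. Thus the possibility of cycling is not new. To our knowledge, it has not been shown before that arbitrary patterns of entry and exit arise from a concave public good game.

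The form of our theorem is modelled on the characterisation of excess demand by \citet{Sonnenschein}, \citet{Mantel} and \citet{Debreu}, although we do not use their methods. We describe contributions as functions of the total, a standard device for aggregative games \citep{CH}. Exponential lower bounds for pure equilibria of unrestricted binary-action games are well known; see \citet{HM} for communication complexity. Our lower bound uses the familiar argument of hiding a single equilibrium, and the work lies in hiding it inside a convex cost function.

\paragraph{Structure of the paper}

Section 2 presents a symmetric game in which all members of coalitions of three or more players are indifferent about their membership. Section 3 defines the participation gains and identifies the cases in which they are restricted. Section 4 perturbs the game of Section 2 to prove the main theorem, and then derives its consequences.

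\section{A motivating case: Indifferent cooperators}

Throughout, $N=\{1,\dots,n\}$ with $n\ge3$, and ``smooth'' means infinitely differentiable. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. Put
\[
\beta_j=2^j\quad(j\in N),\qquad L=2^{n+1},\qquad B_S=\sum_{j\notin S}\beta_j\quad(S\subseteq N).
\]
The numbers $B_S$ are distinct even integers in $[0,L)$.

\begin{lemma}\label{lem:bench}
There are numbers $2L=y_2<y_3<\dots<y_n$ and a smooth function $\hat c\colon\R\to\R$ such that:
\begin{enumerate}
\item[(a)] $\hat c(u)=u$ on $[0,L]$ and $\hat c''>0$ outside $[0,L]$; moreover, $0<\hat c'\le\frac12$ on $(-\infty,-1]$ and $\hat c'(u)\to\infty$ as $u\to\infty$;
\item[(b)] $\hat c'(y_k)=k$, and $\hat c''=1$ in a neighbourhood of $y_k$, for $2\le k\le n$;
\item[(c)] the numbers $v_k=ky_k-\hat c(y_k)$ satisfy $v_k=(k-1)y_{k-1}$ for $3\le k\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
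Choose $\hat c$ on $(-\infty,y_2]$ in any way consistent with (a) and (b). Then $\hat c(y_2)>y_2$. Suppose that $\hat c$ is defined up to $y_{k-1}$, with $\hat c(y_{k-1})>y_{k-1}$, and take any $y_k>\hat c(y_{k-1})$. Property (c) requires the average slope of $\hat c$ on $[y_{k-1},y_k]$ to be
\[
k-\frac{\hat c(y_{k-1})-y_{k-1}}{y_k-y_{k-1}}\in(k-1,k).
\]
On this interval let $\hat c''$ be a smooth positive probability density that equals $1$ near both ends. Its mean $\mu$ can be any interior point. The average slope of $\hat c$ is $k-1+(y_k-\mu)/(y_k-y_{k-1})$, so the required value can be attained. Then $\hat c(y_k)-y_k=(k-1)(y_k-y_{k-1})>0$ and the induction continues. Beyond $y_n$ put $\hat c''=1$.
\end{proof}

Note that $y_k$ is the unique maximiser of $ky-\hat c(y)$. Comparison with $y=L$ gives $v_k>L$.

\paragraph{A symmetric contribution game}

Let each player choose $u_i\in[0,y_n]$ and receive $\sum_ju_j-\hat c(u_i)$. Every contribution in $[0,L]$ is optimal for a non-cooperator. Suppose, for this illustration, that non-cooperator $j$ always selects $\beta_j$. The members of a coalition $S$ of size $k\ge2$ each contribute $y_k$ and receive $v_k+B_S$.

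If $k\ge3$, a member $i$ who leaves receives $(k-1)y_{k-1}+B_S+\beta_i-\hat c(\beta_i)$. By Lemma \ref{lem:bench} this is again $v_k+B_S$. Hence the player is exactly indifferent, and a small perturbation of the game decides whether she stays.

\paragraph{Identifying the coalition from the total}

The total contribution under $S$ is
\begin{equation}\label{eq:US}
U_S=ky_k+B_S,\qquad k=|S|\ge2 .
\end{equation}
Since $(k+1)y_{k+1}-ky_k>2L$, larger coalitions have larger totals, and any two totals differ by at least $2$. The total therefore reveals the coalition.

In a strict game, a non-cooperator equates marginal cost to $\alpha_jH'(X)$, where $X$ is the total. If the weights are distinct and $H'$ is strictly decreasing, this one number can reveal both the player and the coalition. A common cost function can then give a separate instruction to each non-cooperator under each coalition. Section 4 shows that such instructions can be reconciled with convexity and with the optimisation of the leader.

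\section{Social purpose games with a common cost function}

\begin{definition}
Let $\Q>0$. A \textbf{benefit function} is a smooth function $H\colon[0,n\Q]\to\R$ with $H'\ge0$ and $H''\le0$. A \textbf{cost function} is a smooth function $g\colon[0,\Q]\to\R$ with $g'>0$ and $g''>0$. Together with weights $0<\alpha_1\le\dots\le\alpha_n$, they define the \textbf{common-cost game} with strategy sets $[0,\Q]$ and payoffs $\pi_i(x)=\alpha_iH(\sum_jx_j)-g(x_i)$.
\end{definition}

Every common-cost game is strict in the sense of \citet[Definition 3.3]{GMM}. We write $A_S=\sum_{i\in S}\alpha_i$, and $\xi(t)$ for the unique maximiser of $tx-g(x)$ on $[0,\Q]$. The function $\xi$ is continuous and non-decreasing.

\subsection{Leadership equilibria and participation gains}

In a \emph{partial cooperative leadership equilibrium} (PCLE) for a coalition $S$ of size $k\ge2$, the members of $S$ choose their contributions to maximise the sum of their payoffs. They anticipate that the other players, the followers, respond with a Nash equilibrium among themselves.

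\begin{lemma}\label{lem:reduce}
A common-cost game has a unique Nash equilibrium. If the members of $S$ contribute $y$ on average, then the followers have a unique equilibrium, which depends only on $y$. Let $X_S(y)$ be the resulting total. The PCLE for $S$ are the profiles in which all members contribute the same maximiser $y$ of
\begin{equation}\label{eq:leader}
\frac{A_S}{k}\,H\big(X_S(y)\big)-g(y)
\end{equation}
and the followers play their equilibrium.
\end{lemma}

\begin{proof}
Payoffs are strictly concave in a player's own contribution. Hence $x_j$ is a best response in a profile with total $X$ if and only if $x_j=\xi(\alpha_jH'(X))$. The equilibria of the followers thus correspond to the solutions of
\[
X=ky+\sum_{j\notin S}\xi\big(\alpha_jH'(X)\big).
\]
The right-hand side is a continuous non-increasing map of $[0,n\Q]$ into itself, so there is exactly one solution. The case $S=\varnothing$ gives the Nash equilibrium. Finally, for a given average $y$, strict convexity of $g$ makes equal contributions the unique cheapest choice for $S$.
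\end{proof}

We call a game \emph{determinate} if every coalition with at least two members has a unique PCLE. Such a game satisfies Axiom 4.4 of \citet{GMM}. We then denote by $\pi^L_i(S)$ the payoff of $i\in N$ in the PCLE for $S$. Following their convention, $\pi_i^L(S)$ is the Nash equilibrium payoff if $|S|\le1$. There are no transfers.

\begin{definition}
In a determinate game, the \textbf{participation gain} of $i\in S$ is
\[
D_i(S)=\pi_i^L(S)-\pi_i^L(S-i).
\]
A coalition $S$ with $|S|\ge2$ is \textbf{stable} if $D_i(S)\ge0$ for all $i\in S$ and $D_j(S+j)\le0$ for all $j\notin S$. The \textbf{welfare gap} is $\Delta=\sum_{i\in N}\big(\pi_i^L(N)-\pi_i^L(\varnothing)\big)$.
\end{definition}

This is the notion of stability described in the introduction of \citet{GMM}. Their Definition 4.5, which we call the \emph{marginal test}, takes $S=\{n-k+1,\dots,n\}$ and imposes the inequalities only for $i=n-k+1$ and, if $k<n$, for $j=n-k$.

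\subsection{Restrictions on the participation gains}

In a \emph{partial cooperative equilibrium} the coalition maximises its joint payoff, but it moves simultaneously with the other players. Participation gains are defined from these equilibria in the same way. The next result shows that the ranking of the weights is informative in that case.

\begin{proposition}\label{prop:ranked}
Consider a common-cost game in which either the coalition moves simultaneously with the other players, or it leads and $H$ is affine. Then every coalition has a unique equilibrium, and $D_i(S)\le D_j(S)$ for all $i,j\in S$ with $\alpha_i\le\alpha_j$.
\end{proposition}

\begin{proof}
If $H$ is affine, the followers have dominant strategies and the two equilibrium concepts coincide. It therefore suffices to treat simultaneous moves. By concavity, each of the $k$ members of $S$ contributes $y=\xi(A_SH'(X))$, where $X$ is the unique solution of
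\[
X=k\,\xi\big(A_SH'(X)\big)+\sum_{r\notin S}\xi\big(\alpha_rH'(X)\big).
\]
For $l\in\{i,j\}$, let $X^l$ be the total under $S-l$ and let $x_l=\xi(\alpha_lH'(X^l))$. Passing from $S$ to $S-j$ weakly lowers the right-hand side above at every point, so $X\ge X^j$.

Under $S-l$ the players other than $l$ contribute
\[
W^l=X^l-x_l=(k-1)\,\xi\big((A_S-\alpha_l)H'(X^l)\big)+\sum_{r\notin S}\xi\big(\alpha_rH'(X^l)\big).
\]
If $X^j\ge X^i$, the last expression shows that $W^j\le W^i$. If $X^j<X^i$, then $x_j\ge x_i$ and again $W^j\le W^i$. Since $x_i$ is a best response to $W^i$, we obtain
\begin{align*}
D_i(S)&\le\alpha_iH(X)-g(y)-\alpha_iH(W^i+x_j)+g(x_j)\\
&\le\alpha_i\big(H(X)-H(X^j)\big)-g(y)+g(x_j)\\
&\le\alpha_j\big(H(X)-H(X^j)\big)-g(y)+g(x_j)=D_j(S).\qedhere
\end{align*}
\end{proof}

\begin{remark}\label{rem:limits}
Two restrictions hold under leadership in every determinate common-cost game. First, a pair can reproduce the Nash equilibrium, so $D_i(\{i,j\})+D_j(\{i,j\})\ge0$. Second, if $\alpha_i=\alpha_j$, then $D_i(S)=D_j(S)$ whenever $i,j\in S$, by symmetry.

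If all weights are equal, the gain depends only on $|S|$ and is non-negative for $|S|=2$. The largest size with a non-negative gain is then stable. This is the existence argument of \citet{DJGW}.
\end{remark}

\section{Emergence of prescribed collaboration}

An \emph{array} is a list $a=(a_i(S))$ of real numbers indexed by the pairs $i\in S\subseteq N$ with $|S|\ge3$. We write $\|a\|$ for the largest absolute value of an entry. Let
\[
\T=\{T\subseteq N\mid 2\le|T|\le n-1\}.
\]
For $T\in\T$, the entries $a_i(T+i)$ with $i\notin T$ form the \emph{block} $T$ of the array. The blocks partition the entries.

\subsection{Prescribing the participation gains}

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $\Q>0$, and let $H$ be a benefit function that is not affine. There are $\varepsilon,\rho>0$, depending only on $n$, $\Q$ and $H$, with the following property. For all weights
\[
0<\alpha_1<\dots<\alpha_n\le(1+\varepsilon)\alpha_1
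\]
and every array $a$ with $\|a\|\le1$, there are a cost function $g$ and a number $\lambda>0$ such that the common-cost game is determinate, $\lambda\ge\rho\Delta$, and for all $i\in S\subseteq N$,
\[
D_i(S)=\lambda\,a_i(S)\quad\text{if }|S|\ge3,\qquad\qquad D_i(S)\ge\lambda\quad\text{if }|S|=2 .
\]
\end{theorem}

\begin{proof}
We first design the reactions of the followers (Claim A) and a cost function that induces them (Claim B). We then solve the leader's problem (Claim C) and compute the gains up to a small error (Claim D). A fixed point argument removes the error.

We use the following elementary fact. A smooth function with positive derivative, given on finitely many disjoint closed intervals and strictly increasing on their union, extends to a smooth function on $\R$ with positive derivative. The same holds for decreasing functions.

\medskip\noindent\textbf{Constants.}
Take $\hat c$, $y_k$, $v_k$ and $U_S$ from Section 2. Since $H$ is not affine, $H''<0$ on some open interval. There $H'$ is strictly decreasing and non-negative, hence positive. Fix $X_0\in(0,n\Q)$ with $H'(X_0)>0>H''(X_0)$ and put $\kappa=H'(0)/H'(X_0)$.

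Choose $M\ge y_n$ with $\hat c'(M)>2\kappa$. By the behaviour of $\hat c'$ in both tails, there is $Y>y_n$ such that
\begin{equation}\label{eq:tails}
b\,(ky+nM)-\hat c(y)+1<0\qquad\text{whenever }|y|>Y,\ 1\le b\le2,\ 2\le k\le n .
\end{equation}
Let $R=nY+L+1$ and $J=[-R,R]$. The intervals $J_T=(U_T-1,U_T+1)$, $T\in\T$, are pairwise disjoint, and their closures lie in the interior of $J$.

For a list $f=(f_1,\dots,f_n)$ of smooth functions on $J$, a coalition $T\in\T$ and $i\notin T$, define
\begin{equation}\label{eq:Lambda}
\Lambda_{i,T}(f)=\sum_{j\notin T+i}\big(f_j(U_{T+i})-f_j(U_T)\big)-|T|^2\sum_{j\notin T}f_j'(U_T).
\end{equation}
This expression is linear in $f$. It will measure the effect on $D_i(T+i)$ of perturbing the followers' reactions in the direction $f$. The first sum is the response of the other followers to the entry of $i$. The second sum arises because the leader $T$ anticipates crowding out.

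\begin{claim}\label{cl:A}
There are smooth functions $e_j$ and $\eta^d_j$ on $J$, for $j\in N$ and all arrays $d$, such that:
\begin{enumerate}
\item[(a)] $e_j'<0$ on $J$, and $\Lambda_{i,T}(e)=1$ for all $T\in\T$ and $i\notin T$;
\item[(b)] $\eta^d$ is linear in $d$, and $\Lambda_{i,T}(\eta^d)=d_i(T+i)$ for all $T\in\T$ and $i\notin T$;
\item[(c)] $\eta_j^d$ has compact support in the union of the $J_T$ with $j\notin T$; its restriction to $J_T$ has integral zero and depends only on the block $T$ of $d$.
\end{enumerate}
\end{claim}

\noindent\textbf{Proof of Claim A:}
For $T\in\T$ write $k=|T|$ and $m=n-k$, and let $K=n^2L$. For $j\notin T$ we prescribe
\[
e_j(U_T)=Km-B_T-\binom m2\beta_j,\qquad e_j'(U_T)=-\frac{1+(m-1)(K-B_T)}{mk^2}.
\]
The prescribed slopes are negative. For fixed $j$, the prescribed values are strictly decreasing in $U_T$. Among coalitions of one size this follows from \eqref{eq:US}. Across sizes it holds because $K(m-1)<e_j(U_T)<Km$ and larger coalitions have larger totals. We may thus take $e_j$ affine near each of these points and extend it smoothly with $e_j'<0$.

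For $j\notin T+i$ we have $e_j(U_{T+i})-e_j(U_T)=-K+\beta_i+(m-1)\beta_j$. The sum over the $m-1$ such players is $-(m-1)(K-B_T)$, also if $m=1$. The slopes contribute $1+(m-1)(K-B_T)$ to \eqref{eq:Lambda}. This proves (a).

Next take smooth functions $\phi,\psi$ with compact support in $(-1,1)$ and integral zero, such that $\phi(0)=\psi'(0)=1$ and $\phi'(0)=\psi(0)=0$. Let $\bar d_T$ be the average of the entries in the block $T$, and put
\[
\eta_j^d(U)=\sum_{T\in\T:\ j\notin T}\left[\big(d_j(T+j)-\bar d_T\big)\,\phi(U-U_T)-\frac{\bar d_T}{(n-|T|)\,|T|^2}\,\psi(U-U_T)\right].
\]
Linearity and (c) are clear. We have $\sum_{j\notin S}\eta^d_j(U_S)=0$ whenever $|S|\ge2$. So the first sum in \eqref{eq:Lambda} equals $\eta_i^d(U_T)=d_i(T+i)-\bar d_T$, while the slopes contribute $\bar d_T$. This proves (b). \hfill$\square$

\medskip
Fix $\delta>0$ so small that
\begin{equation}\label{eq:delta}
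e_j'+|\eta_j^d|+2\,|(\eta_j^d)'|<0\quad\text{on }J\qquad\text{for all }j\in N\text{ and }\|d\|\le2\delta .
\end{equation}
From now on $\|d\|\le2\delta$. Fix also a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,L+1]$ and $1$ on $[L+2,\infty)$.

All choices so far depend only on $n$, $\Q$ and $H$. We now introduce a small parameter $\sigma>0$. The constants in the notation $O(\cdot)$, and the threshold implied by ``small $\sigma$'', depend only on the choices made so far. In particular, they do not depend on $d$, on the weights, or on the number $h$ below.

\medskip\noindent\textbf{Change of units.}
Dividing all payoffs by $\alpha_1$, we may assume that $\alpha_1=1$. Suppose that $\alpha_n\le1+\sigma^2$. For $0<h\le\sigma^2$ write $x_i=X_0/n+hu_i$ and $U=\sum_iu_i$, and define
\[
F(U)=\frac{H(X_0+hU)-H(X_0)}{hH'(X_0)} .
\]
A smooth function $c$ on $\R$ with $c',c''>0$ determines the cost function
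\begin{equation}\label{eq:g}
g(x)=hH'(X_0)\;c\Big(\frac{x-X_0/n}{h}\Big).
\end{equation}
Up to additive constants and the common factor $hH'(X_0)$, the payoffs are then $\alpha_iF(U)-c(u_i)$. The assertions of the theorem are unaffected by this change, so we work in the new units.

By concavity, $F(U)\le U$ and $F'(U)\le\kappa$ on the whole domain of $F$. For small $\sigma$, the new strategy interval contains $J$, and $F''<0$ on $J$. Put
\[
w(U)=\frac{F''(0)}{F''(U)}=\frac{H''(X_0)}{H''(X_0+hU)} .
\]
On $J$, the functions $F(U)-U$ and $w(U)-1$ are $O(\sigma^2)$, and so are their first two derivatives. As the weights are distinct, we can fix $h$ so small that the intervals $\alpha_jF'(J)$ are pairwise disjoint. The $j$-th of them contains $\alpha_j$, so they increase with $j$.

The intended reaction of follower $j$ to the total $U\in J$ is
\[
z_j^d(U)=\beta_j+\sigma f_j^d(U),\qquad\text{where}\quad f_j^d=e_j+w\,\eta_j^d .
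\]
The functions $f_j^d$ and their first two derivatives are $O(1)$. For small $\sigma$, \eqref{eq:delta} gives $(z_j^d)'<0$. The intervals $I_j=z_j^d(J)$ do not depend on $d$, because $\eta_j^d$ vanishes near the ends of $J$. For small $\sigma$ they are pairwise disjoint, increase with $j$ and lie in $(0,L)$, and $\sum_{j\in N}z_j^d<L$ on $J$.

\begin{claim}\label{cl:B}
For small $\sigma$ there are smooth functions $c_d\colon\R\to\R$ with $c_d'>0$ and $c_d''>0$, such that $c_d(u)$ is continuous in $(d,u)$ and:
\begin{enumerate}
\item[(a)] $c_d'\big(z_j^d(U)\big)=\alpha_jF'(U)$ for all $j\in N$ and $U\in J$;
\item[(b)] $c_d-\hat c-\sigma\chi$ is $O(\sigma^2)$ uniformly on $\R$, and is constant on $[L+1,\infty)$;
\item[(c)] there are pairwise disjoint open sets $Z_T$, $T\in\T$, such that $c_d-c_{\tilde d}$ has compact support in $Z_T$ whenever $d$ and $\tilde d$ differ only in the block $T$.
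\end{enumerate}
\end{claim}

\noindent\textbf{Proof of Claim B:}
Define $p_d$ on $I_j$ by $p_d(z_j^d(U))=\alpha_jF'(U)$. Both $z_j^d$ and $F'$ have negative derivatives, so $p_d$ is smooth with $p_d'>0$ on $I_j$. By the choice of $h$, it is strictly increasing on $\bigcup_jI_j$. Its values lie in $(1-\theta,1+\theta)$ for some $\theta=O(\sigma^2)$ that is independent of $d$.

For small $\sigma$ there are points $\ell_-\in(-1,0)$ and $\ell_+\in(L,L+1)$ with $\hat c'(\ell_\pm)=1\pm\theta$. Put $p_d=\hat c'$ outside $(\ell_-,\ell_+)$, and extend $p_d$ over the remaining gaps, smoothly and with positive derivative. Near the ends of each $I_j$ the function $p_d$ does not depend on $d$, so we use the same extension for all $d$. Define
\[
c_d(u)=\int_0^up_d(t)\,dt+\sigma\chi(u).
\]
Continuity, $c_d'>0$ and (a) are immediate. Since $p_d-\hat c'$ vanishes outside $[-1,L+1]$ and is at most $2\theta$ in absolute value, (b) holds. The function $\chi''$ vanishes outside $[L+1,L+2]$, and on that interval $p_d'=\hat c''$ is bounded away from zero. Hence $c_d''>0$ for small $\sigma$.

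For (c) let $Z_T=\bigcup_{j\notin T}z_j^0(J_T)$, where the superscript $0$ refers to the zero array. These sets are open and pairwise disjoint. By Claim \ref{cl:A}(c), $z_j^d(J_T)=z_j^0(J_T)$, the difference $p_d-p_0$ has compact support in $\bigcup_TZ_T$, and on $Z_T$ it depends only on the block $T$. It remains to check that this difference integrates to zero over each interval $z_j^0(J_T)$ with $j\notin T$. Substitution and integration by parts give
\[
\int_{z_j^0(J_T)}(p_d-p_0)=-\alpha_j\int_{J_T}F'\cdot\big(z_j^d-z_j^0\big)'
=\alpha_j\sigma\int_{J_T}F''w\,\eta_j^d=\alpha_j\sigma F''(0)\int_{J_T}\eta_j^d=0 .
\]
This proves the claim. \hfill$\square$

\medskip
Let $\Gamma_d$ be the game with cost $c_d$. We now omit the superscript $d$ from $f_j$ and $z_j$.

\begin{claim}\label{cl:C}
For small $\sigma$, the game $\Gamma_d$ is determinate. In the PCLE for a coalition $S$ of size $k\ge2$, the total is $U=U_S+O(\sigma)$, follower $j$ contributes $z_j(U)$, and each member contributes
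\begin{equation}\label{eq:y}
y=y_k+\sigma k\sum_{j\notin S}f_j'(U_S)+O(\sigma^2).
\end{equation}
The payoffs in this equilibrium are continuous in $d$.
\end{claim}

\noindent\textbf{Proof of Claim C:}
Let $b=A_S/k\in[1,2]$. By Lemma \ref{lem:reduce} we have to maximise $bF(U)-c_d(y)$, where $U$ is the total induced by $y$.

Suppose first that $|y|>Y$. No follower contributes more than $M$, because marginal cost exceeds $2\kappa\ge\alpha_jF'$ from $M$ onwards. Hence $F(U)\le U\le ky+nM$. As $c_d\ge\hat c-1$, the objective is negative by \eqref{eq:tails}.

Suppose next that $|y|\le Y$. By the choice of $R$ and the intermediate value theorem, the equation
\begin{equation}\label{eq:total}
ky=U-\sum_{j\notin S}z_j(U)
\end{equation}
has a solution $U\in J$. By Claim \ref{cl:B}(a), the contributions $z_j(U)$ satisfy the first order conditions of the followers. They therefore form the unique equilibrium of the followers. The objective equals $ky-\hat c(y)+B_S+O(\sigma)$, uniformly in $|y|\le Y$.

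Fix an open interval $V\subset(L+2,Y)$ around $y_k$ on which $\hat c''=1$. The function $ky-\hat c(y)$ attains its maximum $v_k>0$ only at $y_k$. So for small $\sigma$ all global maximisers of the objective lie in $V$. On $V$ we have $c_d'(y)=k+y-y_k$, by Claim \ref{cl:B}(b).

Equation \eqref{eq:total} expresses $y$ as a strictly increasing function of $U$, with first derivative $1/k+O(\sigma)$ and second derivative $O(\sigma)$. Consider the interval of those $U$ for which $y\in V$. There the objective has second derivative $-1/k^2+O(\sigma)<0$ with respect to $U$. The maximiser is therefore unique, and it is the only solution in this interval of
\begin{equation}\label{eq:foc}
kb\,F'(U)=(k+y-y_k)\Big(1-\sigma\sum_{j\notin S}f_j'(U)\Big).
\end{equation}
The left-hand side is $k+O(\sigma^2)$, so $y-y_k=\sigma k\sum_{j\notin S}f_j'(U)+O(\sigma^2)$. Now \eqref{eq:total} gives $U=U_S+O(\sigma)$, and \eqref{eq:y} follows because $f_j''=O(1)$.

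After substitution of \eqref{eq:total}, condition \eqref{eq:foc} is smooth in $(U,d)$, and the second order condition is strict. By the implicit function theorem $U$ is continuous in $d$, and hence so are the payoffs. \hfill$\square$

\begin{claim}\label{cl:D}
In $\Gamma_d$ we have $\Delta=O(1)$ and
\[
D_i(S)=\sigma d_i(S)+O(\sigma^2)\quad\text{if }|S|\ge3,\qquad D_i(\{i,j\})=v_2-\beta_j+O(\sigma).
\]
\end{claim}

\noindent\textbf{Proof of Claim D:}
At a total $U\in J$, every player's benefit is $U+O(\sigma^2)$. By Claim \ref{cl:B}(b), a follower's cost is $z_i(U)+O(\sigma^2)$ and a member's cost is $\hat c(y)+\sigma+O(\sigma^2)$. For a coalition of size $k$ we also have $ky-\hat c(y)=v_k-\frac12(y-y_k)^2=v_k+O(\sigma^2)$.

Let $T\in\T$ have size $k$ and let $i\notin T$. Applying Claim \ref{cl:C} to $T+i$ and to $T$, we find
\begin{align*}
\pi_i^L(T+i)&=v_{k+1}+B_{T+i}+\sigma\Big(-1+\sum_{j\notin T+i}f_j(U_{T+i})\Big)+O(\sigma^2),\\
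\pi_i^L(T)&=ky_k+B_{T+i}+\sigma\Big(k^2\sum_{j\notin T}f_j'(U_T)+\sum_{j\notin T+i}f_j(U_T)\Big)+O(\sigma^2).
\end{align*}
In the second line, the contribution of $i$ has cancelled against her cost. Since $v_{k+1}=ky_k$,
\[
D_i(T+i)=\sigma\big(\Lambda_{i,T}(f)-1\big)+O(\sigma^2).
\]
By Claim \ref{cl:A} and the estimates for $w$, we have $\Lambda_{i,T}(f)=1+d_i(T+i)+O(\sigma^2)$. This proves the first formula.

The equation $U=\sum_{j\in N}z_j(U)$ has a solution in $J$, which gives the Nash equilibrium by Claim \ref{cl:B}(a). Player $i$ receives $B_{\{i\}}+O(\sigma)$ there. As a member of $\{i,j\}$ she receives $v_2+B_{\{i,j\}}+O(\sigma)$, which proves the second formula. All these payoffs are $O(1)$, and hence so is $\Delta$. \hfill$\square$

\medskip\noindent\textbf{Removing the error.}
Recall that $v_2-\beta_j>L-2^n>0$. Fix $\sigma$ so small that all of the above holds and that, for all $\|d\|\le2\delta$, the gains in $\Gamma_d$ satisfy
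\begin{equation}\label{eq:approx}
\big|D_i(S)/\sigma-d_i(S)\big|<\delta\quad\text{if }|S|\ge3,\qquad\qquad D_i(S)\ge\sigma\delta\quad\text{if }|S|=2 .
\end{equation}
This $\sigma$ depends only on $n$, $\Q$ and $H$. Put $\varepsilon=\sigma^2$ and $\lambda=\sigma\delta$. Put $\rho=\lambda/C$, where $C>0$ is the bound on $\Delta$ from Claim \ref{cl:D}.

Let $\mathbf D(d)$ be the array of gains in $\Gamma_d$. By Claim \ref{cl:C} and \eqref{eq:approx}, the map
\[
d\mapsto\delta a+d-\mathbf D(d)/\sigma
\]
is continuous and sends the cube $\|d\|\le2\delta$ into itself. By Brouwer's theorem it has a fixed point. At that point $\mathbf D(d)=\lambda a$, and \eqref{eq:g} with $c=c_d$ gives the required cost function.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} and Proposition \ref{prop:ranked} together classify the benefit functions. Every array is a positive multiple of the array of gains of some determinate common-cost game with benefit function $H$ if and only if $H$ is not affine. Indeed, for affine $H$ no array with $a_1(N)>a_n(N)$ can be obtained.
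\end{remark}

\subsection{Families of stable coalitions}

For the rest of the paper, fix $n\ge4$, a bound $\Q>0$, a benefit function $H$ that is not affine, and weights as in Theorem \ref{thm:main}. Only the cost function varies.

\begin{example}[No stable coalition]\label{ex:cycle}
Let $a^\circ$ be the array with
\[
a^\circ_n(N)=a^\circ_{n-1}(N-n)=-1
\]
and all other entries equal to $1$, and take the game provided by Theorem \ref{thm:main}. Player $n$ leaves $N$, and player $n-1$ leaves $N-n$. Player $n$ joins $N\setminus\{n-1,n\}$. Every other non-empty coalition attracts all of its outsiders. Hence no coalition is stable, although $N$ passes the marginal test, since $D_1(N)>0$.

At every non-empty coalition, some player gains at least $\rho\Delta$ by entering or leaving, however close the weights are. So the existence result for equal weights in Remark \ref{rem:limits} has no approximate version, uniform over cost functions, whose error relative to $\Delta$ vanishes with the spread of the weights.
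\end{example}

\begin{corollary}\label{cor:family}
Let $\mathcal F$ be any family of coalitions with at least two members. There is a cost function for which the game is determinate and the stable coalitions are exactly the members of $\mathcal F$.
\end{corollary}

\begin{proof}
Example \ref{ex:cycle} covers $\mathcal F=\varnothing$. Otherwise, consider the graph on the coalitions with at least two members in which two coalitions are adjacent if one is obtained from the other by adding a player. This graph is connected. Let $r(S)$ be the distance from $S$ to $\mathcal F$, and apply Theorem \ref{thm:main} to $a_i(S)=r(S-i)-r(S)$.

Nobody wishes to leave a pair, and a move along an edge is strictly profitable exactly when it lowers $r$. No such move exists at $S\in\mathcal F$. At any other coalition, the first step of a shortest path to $\mathcal F$ is such a move.
\end{proof}

Because Theorem \ref{thm:main} fixes the values of the gains and not only their signs, it also determines mixed behaviour. In the \emph{participation game}, all players simultaneously choose ``in'' or ``out'', and player $i$ receives $\pi_i^L(S)$, where $S$ is the set of those who choose ``in''. The profile in which everybody stays out is trivially an equilibrium.

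\begin{corollary}\label{cor:games}
Let $G$ be any game in which players $1,\dots,n-2$ each choose ``in'' or ``out''. There is a cost function for which the game is determinate and the non-trivial Nash equilibria of the participation game, pure or mixed, are exactly the following profiles: players $n-1$ and $n$ choose ``in'', and the others play a Nash equilibrium of $G$.
\end{corollary}

\begin{proof}
Normalise the payoffs $\gamma_i$ of $G$ to lie in $[0,1]$, and regard them as functions of the set of players who choose ``in''. Let $P=\{n-1,n\}$. Apply Theorem \ref{thm:main} with $a_i(S)=1$ for $i\in P$, and
\[
a_i(S)=\gamma_i(S\setminus P)-\gamma_i\big((S-i)\setminus P\big)\qquad\text{for }i\notin P .
\]
Consider a non-trivial equilibrium. If only one player entered with positive probability, every other player would strictly prefer to enter, since the gains in pairs are positive. So at least two players enter with positive probability. Each player in $P$ then strictly prefers ``in''.

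Conversely, ``in'' is optimal for each player in $P$ when the other chooses it. Given that both do, the payoff differences of the remaining players are $\lambda$ times those in $G$. This shows the assertion.
\end{proof}

\subsection{A lower bound for finding a stable coalition}

The marginal test inspects only $n-1$ coalitions. We show finally that no comparable shortcut exists for stability. Consider algorithms that know $n$, $\Q$, $H$ and the weights, and that have unlimited computing power. They learn about the cost function by adaptive \emph{queries}. A query at $x\in[0,\Q]$ returns the exact values of $g$ and of all its derivatives at $x$. The game is promised to be determinate.

\begin{theorem}\label{thm:query}
Let $n\ge4$, let $H$ and the weights be as in Theorem \ref{thm:main}, and put $\nu=2^n-n-3$. Consider an algorithm that makes at most $q$ queries.
\begin{enumerate}
\item[(a)] If it is deterministic and decides whether a stable coalition exists, then $q\ge\nu$. If it is randomised and decides this correctly with probability at least $2/3$ on every instance, then $q\ge\nu/3$.
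\item[(b)] There is a cost function with exactly one stable coalition for which the algorithm outputs that coalition with probability at most $(q+1)/\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\T^*=\T\setminus\{N-n\}$, which has $\nu$ elements. For $T\in\T^*$, obtain $a^T$ from the array $a^\circ$ of Example \ref{ex:cycle} by setting all entries of the block $T$ to $-1$. Let $\Gamma^\circ$ and $\Gamma^T$ be the games $\Gamma_d$ from the proof of Theorem \ref{thm:main} with $d=\delta a^\circ$ and $d=\delta a^T$. By \eqref{eq:approx}, their gains have the signs of these arrays, and their gains in pairs are positive.

The game $\Gamma^\circ$ has no stable coalition. In $\Gamma^T$ no outsider wishes to join $T$. No member wishes to leave it either, because $T\notin\{N,N-n\}$. Every other coalition retains the profitable move named in Example \ref{ex:cycle}. Hence $T$ is the unique stable coalition of $\Gamma^T$.

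By Claim \ref{cl:B}(c), the games $\Gamma^T$ and $\Gamma^\circ$ give the same answer to every query outside $Z_T$, in the units of that claim. Fix the random choices of the algorithm and run it on $\Gamma^\circ$. The sets $Z_T$ are disjoint, so its queries meet at most $q$ of them. For every other $T\in\T^*$, the run on $\Gamma^T$ is identical.

Now draw $T$ uniformly from $\T^*$. The probabilities that the algorithm reports existence on $\Gamma^T$ and on $\Gamma^\circ$ differ by at most $q/\nu$. They must differ by $1$ in the deterministic case and by at least $1/3$ in the randomised case. This proves (a).

The identical runs have one common output, which is the stable coalition for at most one $T$. So the probability of finding the stable coalition of $\Gamma^T$, averaged over $T$, is at most $(q+1)/\nu$. This proves (b).
\end{proof}

\end{document}
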